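# Stack-Aware Hyperproperties under Coarse Observation of the Stack Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stack-aware hyperproperties compare executions of a recursive program whose call stacks have equal heights at every step. Bajwa, Zhang, Chadha and Viswanathan showed that their logic sHCTL\* for such properties can be model checked on pushdown systems. A side channel usually reveals less than the exact height, for instance a page number, a cache set or a Hamming weight. We ask how much of the height an attacker must see for model checking to stay decidable. We answer this for every attacker who sees, at each step, a fixed function $f$ of the current height. If two stacks that look alike through $f$ can differ in height by arbitrarily much, then model checking is undecidable, already for one fixed sentence with two path quantifiers. Otherwise, model checking the whole logic is equivalent to deciding the monadic second-order theory of one infinite word determined by $f$. No periodicity or computability assumption is made on $f$. In particular, page numbers and Hamming weights give decidability, while the logarithm of the height and every one-bit observation give undecidability.

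## 1 Introduction

Hyperproperties [7] constrain several executions of a program at once, and are commonly written in HyperLTL or HyperCTL\* [6]. For recursive programs, modeled as pushdown systems, both logics have an undecidable model checking problem [13], because two executions bring two independent stacks. Bajwa et al. [3] recovered decidability with the logic sHCTL\*, which compares only executions that push and pop at the same moments. Their logic expresses guarantees such as noninference exactly when the attacker sees the stack height.

This leaves a gap. Model checking is decidable when the attacker sees the whole height, and undecidable when the attacker sees none of it. The usual side-channel attackers lie in between. In this paper we locate the boundary.

**Our contributions.** An *observer* is an arbitrary function $f$ from stack heights to observations. The *view* of an execution is the sequence of observations made along it, one per step. We keep the syntax of sHCTL\* and let the path quantifiers range over executions with a common view. The identity observer gives the logic of [3], and a constant observer gives HyperCTL\*.

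The *drift* of $f$ is the supremum of the difference in height, at a common moment, between two stacks that produce the same view. It depends on $f$ alone. For every fixed observer we prove the following.

1. If the drift is finite, model checking is many-one equivalent to the monadic second-order (MSO) theory of an infinite word, the *profile* of $f$. If the profile is also ultimately periodic, the problem reduces in polynomial time to that of [3], with the sentence unchanged.
2. If the drift is infinite, model checking is undecidable. One sentence with two universal path quantifiers witnesses this for all such observers.
3. The drift is infinite exactly when the word $f(0)f(1)\cdots$ has arbitrarily long *folds*, which generalize palindromes. For ultimately periodic observers this can be tested in polynomial time.

The main work lies in the second result, since an unbounded difference in height does not by itself give computational power. For example, two stacks of which one must always be empty can differ arbitrarily, yet a single stack simulates them. We show that a constraint imposed by an observer cannot behave this way. If it lets the heights separate without bound, then it lets the stacks pass arbitrarily many symbols back and forth.

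**Related work.** The closest work is [3], which treats the identity observer. Gutsfeld et al. [10] decide asynchronous hyperproperties of recursive programs when the stacks are aligned at the points of comparison. Kuske et al. [11] add trace quantifiers to visibly pushdown automata, classify decidability by which quantifier block controls the stack, and reduce stack-aware HyperLTL to their decidable fragments. Our classification varies something these works keep fixed, namely how much of the height the compared executions must share. Attackers who see a function of each memory address are studied by Doychev and Köpf [8], who bound leakage by abstract interpretation.

Our decision procedure uses established tools. These are visibly pushdown automata [1], procedure summaries, and the simulation of stacks of nearly equal height by one stack, in the spirit of synchronized and height-deterministic automata [5, 12]. The lower bounds use the mountain climbing lemma [15, 9]. They also use the contraction of Z-shaped factors in a word, due to Aslam and Rivest [2]. Pratt-Hartmann [14] developed this contraction for the kind of walk used here. He described, in terms of palindromes, when two walks covering an irreducible word spell the same string. We need a bound on the distance between such walks, and prove one in Appendix C.

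## 2 Motivation

For a set $L$ of low-security propositions, let $\pi\equiv_L\pi'$ abbreviate $\mathsf G\bigwedge_{a\in L}(a_\pi\leftrightarrow a_{\pi'})$. The sentence $A\psi$ will say that $\psi$ holds in every class of executions with a common view.

**Example 1.** Let $\lambda$ mark a dummy high-security input, and put
$$\mathsf{NI}=\forall\pi.\exists\pi'.\ (\mathsf G\lambda_{\pi'})\wedge\pi\equiv_L\pi'.$$
Under the observer $f$, the sentence $A(\mathsf{NI})$ is exactly noninference against an attacker who sees $L$ and $f$. Suppose a secret decides whether a helper procedure is called or equally long inline code is run. The identity observer detects this. An observer of page numbers does not, provided that the call crosses no page boundary. Analyzing such a program with the identity observer raises a false alarm.

**Example 2.** For a proposition $e\notin L$, put
$$\mathsf{DET}=\forall\pi.\forall\pi'.\ \pi\equiv_L\pi'\rightarrow\mathsf G(e_\pi\leftrightarrow e_{\pi'}).$$
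Then $A(\mathsf{DET})$ says that the attacker's observations determine $e$. This is the sentence in our undecidability result.

**Some observers.** Corollary 1 gives the following verdicts, where $B,S\ge1$ and $c\ge0$ are constants.

| The attacker sees | $f(m)$ | Drift | Model checking |
|---|---|---|---|
| the page number | $\lfloor m/B\rfloor$ | $B-1$ | decidable |
| one of $S\ge3$ cache sets | $\lfloor m/B\rfloor \bmod S$ | $B-1$ | decidable |
| the Hamming weight | number of binary ones in $m$ | $3$ | decidable |
| one bit | any $f$ with at most two values | $\infty$ | undecidable |
| the order of magnitude | $\lfloor\log_2(m+1)\rfloor$ | $\infty$ | undecidable |
| a saturating counter | $\min(m,c)$ | $\infty$ | undecidable |

## 3 sHCTL\* under an Observer

**Walks.** All intervals are intervals of integers. A *walk* is a function $\gamma$ from an interval to $\mathbb Z$ with $|\gamma(i+1)-\gamma(i)|\le1$. We call $\gamma(i)$ the *level* of $i$. A *height sequence* is a walk $h:\mathbb N\to\mathbb N$ with $h_0=0$.

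### 3.1 Pushdown Systems

A pushdown system $\mathcal P$ has finitely many control states, each labeled with a set of propositions, and a finite stack alphabet $\Gamma$. A transition is a *call*, which pushes one symbol, a *return*, which pops a specified symbol, or *internal*. A *path* is an infinite sequence of configurations that follows the transitions and starts in the initial state with an empty stack. Its stack heights form a height sequence. This sequence carries the same information as the *stack access pattern* of [3], which lists the types of the transitions taken.

### 3.2 Syntax and Semantics

The syntax is that of [3]:
$$\theta::=E\psi\mid\neg\theta\mid\theta\vee\theta,\qquad \psi::=a_\pi\mid\neg\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\exists\pi.\psi.$$
We write $A\psi$ for $\neg E\neg\psi$ and use the other usual abbreviations. We consider only sentences, and temporal operators occur only within the scope of a path quantifier. The fragment sHLTL consists of the sentences $E\psi$ and $A\psi$ with $\psi$ in prenex form.

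A sentence $\psi$ is evaluated *over a set $T$ of paths* as in HyperCTL\*. Evaluation starts at time $0$, and the temporal operators advance all paths together. An outermost quantifier ranges over $T$. An inner quantifier evaluated at time $t$ ranges over the members of $T$ that coincide up to time $t$ with the most recently quantified path.

**Definition 1 (Observer).** An *observer* is a function $f$ from $\mathbb N$ to any set. The *view* of a height sequence $h$, and of any path with heights $h$, is $f\circ h$. A *view class* of $\mathcal P$ is a nonempty set consisting of all paths with some given view. We write $\mathcal P\models_fE\psi$ if $\psi$ holds over some view class, and interpret Boolean connectives as usual. The problem $\mathrm{MC}(f)$ asks, given $\mathcal P$ and $\theta$, whether $\mathcal P\models_f\theta$.

For the identity observer this is the semantics of [3], which we denote by $\models$.

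### 3.3 Drift, Profile and Folds

Let $g$ be a function on an interval $I$. A *route* of $g$ is a finite sequence of points $(x_t,y_t)\in I^2$ such that both coordinates are walks and $g(x_t)=g(y_t)$ for all $t$. Let $C_g$ be the set of points joined by a route to the diagonal $\{(x,x):x\in I\}$. For an observer $f$, we have $(x,y)\in C_f$ exactly when two height sequences with the same view take the values $x$ and $y$ at the same time.

**Definition 2 (Drift and profile).** The *drift* of $f$ is $d(f)=\sup\{|x-y|:(x,y)\in C_f\}$. If $d=d(f)$ is finite, the *profile* of $f$ is the infinite word $w_f$ over the alphabet $2^{[-d,d]}$ given by
$$w_f(m)=\{\delta:(m,m+\delta)\in C_f\}.$$

The *MSO theory* of $w_f$ is the set of MSO sentences true in $(\mathbb N,<)$ expanded by one predicate for the positions of each letter.

**Definition 3 (Fold).** An interval $[p,q]$ is a *fold* of $f$, of length $q-p$, if on this interval $f=g\circ\gamma$ for some function $g$ and some walk $\gamma$ with $\gamma(p)=\gamma(q)$.

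Every palindromic factor of $f(0)f(1)\cdots$ is a fold. Folds are more general: $(001011)^\omega$ has arbitrarily long folds but no palindrome with more than four letters. Our main result follows from Theorems 2–4 and Lemma 3 below.

**Theorem 1.** *For every observer $f$, the problem $\mathrm{MC}(f)$ is decidable if and only if $d(f)$ is finite and the MSO theory of $w_f$ is decidable. The same holds for its restriction to sHLTL. Moreover, $d(f)$ is finite if and only if the folds of $f$ have bounded length.*

## 4 A Decision Procedure for Finite Drift

Fix an observer $f$ of finite drift $d$. By the definition of $C_f$, height sequences $h$ and $h'$ satisfy
$$f\circ h'=f\circ h\quad\Longleftrightarrow\quad h'_t-h_t\in w_f(h_t)\text{ for all }t.\tag{1}$$
We first give all paths of a view class a common stack access pattern, and then enforce the right-hand side of (1).

### 4.1 Buffering the Top of the Stack

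Given $\mathcal P$, we define a pushdown system $\hat{\mathcal P}$ with stack alphabet $\Gamma\cup\{\bot\}$, where $\bot$ is new. Its states are the pairs $(s,v)$, where $s$ is a state of $\mathcal P$ and $v$ is a *buffer* of between $1$ and $2d+1$ stack symbols. The state $(s,v)$ has the label of $s$, and its *offset* is $|v|-d-1$. The initial buffer is $\bot^{d+1}$.

A transition of $\hat{\mathcal P}$ applies a transition of $\mathcal P$ to $s$ and the left end of $v$. In the same step it does one of three things:

- it leaves the stack unchanged;
- it removes the rightmost symbol of the buffer and pushes it;
- it pops a symbol and appends it to the right of the buffer.

The resulting buffer must have a permitted length.

**Lemma 1.** *Let $h$ be a height sequence. The paths of $\hat{\mathcal P}$ with heights $h$ are in bijection with the paths of $\mathcal P$ whose heights $h'$ satisfy $|h'_t-h_t|\le d$ for all $t$. The bijection preserves labels, and the offset at time $t$ is $h'_t-h_t$. Two paths coincide up to time $t$ if and only if their images do.*

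*Proof.* Write stacks with the top on the left. Say that $((s,v),\alpha)$ *represents* $(s,\beta)$ if $v\alpha=\beta\bot^{d+1}$. The offset then equals $|\beta|-|\alpha|$. By induction, every path of $\hat{\mathcal P}$ represents a path of $\mathcal P$.

Conversely, a path $(s_t,\beta_t)_t$ as in the statement has exactly one representation with heights $h$, in which the last $h_t$ symbols of $\beta_t\bot^{d+1}$ form the stack. Its buffers have permitted lengths. They are nonempty, so they contain any symbol that $\mathcal P$ pops. Hence consecutive representations are joined by transitions. Both translations work configuration by configuration, which gives the last claim. ∎

### 4.2 Algorithm

We use a theorem of Alur and Madhusudan [1]. Consider infinite words over an alphabet partitioned into calls, internal letters and returns, equipped with the relation that matches calls to returns. Every MSO sentence over such words can be effectively translated into an equivalent nondeterministic visibly pushdown Büchi automaton.

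**Theorem 2.** *Let $f$ be a fixed observer of finite drift.*

1. *$\mathrm{MC}(f)$ many-one reduces to the MSO theory of $w_f$.*
2. *If $w_f$ is ultimately periodic, one can compute from $\mathcal P$ in polynomial time a pushdown system $\mathcal P_f$ such that, for all $\theta$, we have $\mathcal P\models_f\theta$ if and only if $\mathcal P_f\models\theta$.*

*Proof.* Let $T_h$ be the set of paths of $\hat{\mathcal P}$ with heights $h$ whose offset at each time $t$ lies in $w_f(h_t)$. By (1) and Lemma 1, $T_h$ corresponds to the set of paths of $\mathcal P$ with view $f\circ h$. Thus
$$\mathcal P\models_fE\psi\quad\Longleftrightarrow\quad\psi\text{ holds over some nonempty }T_h.\tag{2}$$

For part 2, take a deterministic finite automaton over one letter whose state after $m$ letters determines $w_f(m)$. Add its state to the control of $\hat{\mathcal P}$. A call saves this state on the stack and advances it, and a return restores it. Delete the control states whose offset is not in the current letter of $w_f$. In the resulting system $\mathcal P_f$, the paths with heights $h$ are those of $T_h$, so (2) applies. For fixed $f$ the construction takes polynomial time.

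For part 1 it suffices to treat $E\psi$, since MSO is closed under Boolean operations. A *colored pattern* is an infinite word $z$ over $\{\mathsf{call},\mathsf{int},\mathsf{ret}\}\times2^{[-d,d]}$. Let $T(z)$ be the set of paths of $\hat{\mathcal P}$ that follow this pattern and whose offset always lies in the current color. Call $z$ *correct* if its pattern is that of a height sequence $h$ and its color at each time $t$ is $w_f(h_t)$. In that case $T(z)=T_h$.

A path is described by its sequence of transitions, that is, by a tuple of sets of positions. Membership in $T(z)$ is MSO-definable with the matching relation. Indeed, the only nonlocal condition is that every return has a matching call that pushes the symbol popped. Coincidence up to a given time is definable too. Hence "$T(z)$ is nonempty and $\psi$ holds over it" is an MSO property of $z$. Let $\mathcal A$ be an automaton for it, with state set $Q$. By (2), it remains to express over $w_f$ that $\mathcal A$ accepts a correct word.

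A *summary from $q$ to $q'$ at $m$* is a run of $\mathcal A$ from $q$ to $q'$ on a well-matched finite word that is correctly colored when started at height $m$. Call a run *marked* if one of its transitions enters an accepting state. The summaries at $m$ are generated by four rules:

- the empty run;
- an internal transition of color $w_f(m)$;
- the concatenation of two summaries at $m$;
- a call of color $w_f(m)$, then a summary at $m+1$, then a return of color $w_f(m+1)$ that pops the symbol pushed.

For each $q,q'$, consider the set of $m$ admitting a summary and the set of $m$ admitting a marked summary. These finitely many sets are the least solution of first-order closure conditions over $w_f$. They are therefore MSO-definable.

Form a graph on $Q\times\mathbb N$. It has an edge $(q,m)\to(q',m)$ for each summary, and an edge $(q,m)\to(q',m+1)$ for each call transition of color $w_f(m)$. Edges inherit marks. A correct word factors into well-matched words and unmatched calls. So $\mathcal A$ accepts a correct word if and only if this graph has an infinite path from $(q_{\mathsf{in}},0)$ with infinitely many marked edges. Equivalently, there is a set $Z$ containing a reachable vertex such that each vertex of $Z$ has a finite path into $Z$ that uses a marked edge. A set of vertices is a tuple of subsets of $\mathbb N$, so this is an MSO statement about $w_f$. ∎

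In the situation of part 2, the upper bound of [3] carries over. The running time is a tower of $\lceil\mathsf{fc}(\theta)/2\rceil$ exponentials topped by a polynomial, where $\mathsf{fc}$ is the formula complexity defined there.

## 5 Lower Bounds

### 5.1 Finite Drift

The logic can read the profile back. This rests on the fact that finite drift forces routes to be local.

**Lemma 2.** *Let $d=d(f)$ be finite. A shortest route from the diagonal to a point of $C_f$ stays in $[m-d,m+d]^2$, where $(m,m)$ is its first point. In particular, it has fewer than $(2d+1)^2$ steps.*

The proof is in Appendix B.

**Theorem 3.** *If $d=d(f)$ is finite, there is an sHLTL sentence $\theta_d$ such that the MSO theory of $w_f$ many-one reduces to $\{\mathcal P:\mathcal P\models_f\theta_d\}$.*

*Proof.* Let $R=(2d+1)^2$. For a sequence of moves $u\in\{-1,0,1\}^R$, let $\bar u$ be $u$ reversed and negated. Let $z$ be the concatenation of the blocks $u\bar uu\bar u$ over all such $u$. Let $h$ be the height sequence with moves $1^R(z\,1)^\omega$. For $m\ge R$, *phase $m$* consists of the times from the start to the end of the copy of $z$ that begins at height $m$. Its *checkpoints* are the midpoints of its blocks, where $h_t=m$. Two facts hold.

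(a) If $h'$ has the view of $h$, then $h'_t-h_t\in w_f(m)$ at every checkpoint of phase $m$. This follows from (1).

(b) For each $\delta$ there is an $h^\delta$ with the view of $h$ such that every phase $m$ with $\delta\in w_f(m)$ has a checkpoint where $h^\delta_t-h_t=\delta$.

To see (b), use Lemma 2 to take a route from $(m,m+\delta)$ to the diagonal, padded to $R$ steps. Let $u$ be the moves of its first coordinate. In the block $u\bar uu\bar u$ of phase $m$, let $h^\delta$ follow the second coordinate backward during the first $\bar u$, and forward during the second $u$. Do this for each relevant $m$, and let $h^\delta=h$ elsewhere.

Given an MSO sentence, Büchi's theorem [4] yields a complete nondeterministic Büchi automaton $\mathcal B$ that accepts $w_f(R)w_f(R+1)\cdots$ exactly when the sentence holds in $w_f$. The first $R$ letters of $w_f$ are built into the reduction.

Let $\mathcal P$ have one stack symbol and choose its stack operations freely. Its control tracks the position in the ultimately periodic sequence $1^R(z\,1)^\omega$. It also tracks its own height minus $h_t$, and blocks if this difference leaves $[-d,d]$. In each phase it guesses a letter $c\subseteq[-d,d]$ and a transition of $\mathcal B$ on $c$. We label the states as follows:

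- $\mathit{off}^\delta$ says that the tracked difference is $\delta$;
- $\mathit{in}^\delta$ says that $\delta$ belongs to the letter of the current phase;
- $\mathit{acc}$ says that the state of $\mathcal B$ is accepting;
- $\mathit{first}$, $\mathit{last}$ and $\mathit{chk}$ mark the start, the end and the checkpoints of a phase.

Let $\theta_d$ be $E\,\exists\pi.\exists\pi_{-d}\cdots\exists\pi_d.\forall\pi'.\,\varphi$, where $\varphi$ is the conjunction of
$$\mathsf G\,\mathit{off}^0_\pi\wedge\mathsf{GF}\,\mathit{acc}_\pi,\qquad\bigwedge_\delta\mathsf G\big(\mathit{chk}_\pi\wedge\mathit{off}^\delta_{\pi'}\to\mathit{in}^\delta_\pi\big),$$
$$\bigwedge_\delta\mathsf G\Big(\mathit{first}_\pi\wedge\mathit{in}^\delta_\pi\to\big(\neg\mathit{last}_\pi\ \mathsf U\ (\mathit{chk}_\pi\wedge\mathit{off}^\delta_{\pi_\delta})\big)\Big).$$
The first formula forces $\pi$ to have heights $h$ and to guess an accepting run. By (b), the second forces the letter guessed by $\pi$ in phase $m$ to contain $w_f(m)$. By (a), the third forces that letter to be contained in $w_f(m)$. Conversely, if $\pi$ guesses the true letters, then (a) gives the second formula and (b) supplies witnesses for the third. So $\mathcal P\models_f\theta_d$ if and only if $\mathcal B$ accepts. ∎

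### 5.2 Infinite Drift

A set of points is *connected* if any two of its points are joined by a route inside it.

**Definition 4 (Tape).** A *tape of length $n$* for a function $g$ is a sequence $K_0,\dots,K_n$ of finite connected subsets of $C_g$ such that consecutive sets intersect and
$$a_0<a_1<\dots<a_n,\qquad b_0>b_1>\dots>b_n.$$
Here $a_i$ is the least first coordinate in $K_i$, and $b_i$ is the least second coordinate.

While the pair of heights stays in $K_i$, the lowest $a_i$ symbols of the first stack and the lowest $b_i$ symbols of the second are untouched. Moving along a tape therefore shifts protected storage from one stack to the other. The following is our main technical lemma.

**Lemma 3.** *For every observer $f$ the following are equivalent:* (i) *$d(f)=\infty$;* (ii) *$f$ has arbitrarily long folds;* (iii) *$f$ has tapes of every length.*

We outline the idea here and give the full proof in Appendix C. For (i)⇒(ii), contract repeated letters and Z-shaped factors. A shortest route in the contracted word consists of straight segments of strictly decreasing length, and the first segment reads a palindrome. For (ii)⇒(iii), a long closed walk contains a long oscillation, a long widening spiral, or a nearly monotone slope next to an opposite slope. Each of these shapes yields a tape.

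Let $\mathrm{Op}=\{\mathsf{nop},\mathsf{push}\,0,\mathsf{push}\,1,\mathsf{pop}\,0,\mathsf{pop}\,1\}$, and take $\mathsf{DET}$ from Example 2 with $L=\mathrm{Op}^2\cup\{\mathit{halt}\}$.

**Theorem 4.** *If $d(f)=\infty$, it is undecidable whether a given pushdown system satisfies $A(\mathsf{DET})$ under $f$.*

*Proof.* We reduce from halting on a blank tape. Let $M$ be a deterministic Turing machine with cells $0,1,\dots$, tape alphabet $\{0,1\}$ and blank $0$. We assume that it moves its head at every step and never falls off the tape.

**Encoding computations.** A word over $\mathrm{Op}^2$ is *legal* if each of its two tracks can be executed on an initially empty stack. Let $\mathcal N$ be a nondeterministic finite automaton that reads words $W_0W_1\cdots W_k$ as follows. In $W_0$, every instruction other than $\mathsf{nop}$ is a $\mathsf{push}\,0$ on track 2. Each later block has exactly one instruction other than $\mathsf{nop}$ on each track, and describes one step of $M$.

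The automaton stores the state of $M$ and the scanned symbol, initially $0$. If $M$ writes $b$ and moves right, the block must contain $\mathsf{push}\,b$ on track 1 and some $\mathsf{pop}\,c$ on track 2. If $M$ moves left, the tracks are exchanged. In both cases $c$ becomes the scanned symbol. The automaton accepts if $M$ is in a halting state after the last block.

On a legal word, the following holds after each block, by induction. Stack 1 holds the cells left of the head. Stack 2 holds an initial stretch of the cells right of the head, and all cells beyond that stretch are blank. So if $\mathcal N$ accepts a legal word, then $M$ halts.

**The pushdown system.** The system $\mathcal P_M$ first chooses $j\in\{1,2\}$ by an internal step. At each later step it guesses a letter of $\mathrm{Op}^2$, shows it in its label, advances $\mathcal N$, and executes the instruction on track $j$. To execute $\mathsf{nop}$, it may leave the stack alone, push a dummy symbol $\#$, or pop $\#$. When $\mathcal N$ accepts, the system may move internally to a final state with an internal self-loop. That state is labeled $\{\mathit{halt},e\}$ if $j=1$ and $\{\mathit{halt}\}$ if $j=2$. The construction does not depend on $f$.

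Suppose $A(\mathsf{DET})$ fails. Then two paths agree on $L$ but not on $e$. They enter different final states after guessing the same accepted word. Erasing $\#$ from their stacks shows that this word is legal, so $M$ halts.

**Running $M$ on a tape.** Conversely, suppose $M$ halts and visits only cells $0,\dots,n-1$. By Lemma 3, take a tape $K_0,\dots,K_n$ for $f$. Choose $p_i\in K_i\cap K_{i+1}$ for $0\le i<n$. The coordinates of $p_i$ are at least $a_{i+1}$ and $b_i$, respectively.

Number stack positions from the bottom, starting at $1$. We build two paths, with $j=1$ and $j=2$, whose pair of heights follows a route of $f$. When the head is on cell $i$, we maintain this invariant:

- the pair of heights is $p_i$;
- stack 1 holds cells $0,\dots,i-1$ at positions $a_2,\dots,a_{i+1}$;
- stack 2 holds cells $i+1,\dots,n-1$ at positions $b_i,\dots,b_{n-2}$;
- all other stack positions hold $\#$.

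Every push below is of $\#$ unless stated otherwise. To start, follow a route from $(0,0)$ to $p_0$. Let the last push to each of the positions $b_0,\dots,b_{n-2}$ of stack 2 be a push of $0$. This gives $W_0$ and the invariant for $i=0$.

To move from cell $i$ to cell $i+1$, follow a route from $p_i$ to $p_{i+1}$ that stays in $K_{i+1}$ and visits all of it. Stack 1 never drops below height $a_{i+1}$, so it loses no bit. It reaches height $a_{i+1}$ and ends at height at least $a_{i+2}$. So there is a last push to position $a_{i+2}$, and this push is not undone during the route. Let it push the bit written by $M$. Stack 2 starts at height at least $b_i$ and has minimum height $b_{i+1}$. So it pops exactly one bit, the one at position $b_i$, which is cell $i+1$.

A move from cell $i+1$ to cell $i$ uses the same route backward. Stack 1 pops exactly the bit at position $a_{i+2}$, and the last push to position $b_i$ of stack 2 carries the written bit.

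Both paths guess the word that records these pushes and pops of bits. The automaton $\mathcal N$ accepts it, and both paths then enter their final states. They have the same view, agree on $L$, and disagree on $e$. ∎

**Corollary 1.**

1. *The table in Section 2 is correct, and Theorem 2(2) applies to its first three rows.*
2. *There is a computable observer $f$ of drift $1$ for which $\mathrm{MC}(f)$ is undecidable.*
3. *If $f=uv^\omega$ is ultimately periodic, then $\mathrm{MC}(f)$ is decidable if and only if $d(f)$ is finite. Given the words $u$ and $v$, this can be tested in polynomial time.*

The proof is in Appendix D.

## 6 Conclusions

We determined which functions of the stack height can replace the exact height in sHCTL\* without losing decidability. Every decidable case is a stack-aware problem, up to a bounded buffer and tests on the current height. Any observer that allows unbounded drift lets two executions simulate a Turing machine.

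The observers considered here have no memory, are free of noise, and see every step. We make no claim about observers without these restrictions, or about observers that see stack contents. The classification also concerns the logic as a whole, so particular sentences may remain decidable under infinite drift.

## Appendix A. Two Facts about Walks

Write $\langle p,q\rangle$ for the interval with endpoints $p$ and $q$, in either order. The *span* of a walk on an interval is its largest level there minus its smallest. An interval is a *leg* if the smallest level is attained at one endpoint and the largest at the other. The next lemma is classical [15, 9]. We include the usual parity proof for this discrete form.

**Lemma 4 (Mountain climbing).** *Let $\langle p,q\rangle$ and $\langle p',q'\rangle$ be legs of walks $\gamma$ and $\gamma'$, with $\gamma(p)=\gamma'(p')$ and $\gamma(q)=\gamma'(q')$. Then there are walks $s$ from $p$ to $q$ inside $\langle p,q\rangle$, and $s'$ from $p'$ to $q'$ inside $\langle p',q'\rangle$, with $\gamma\circ s=\gamma'\circ s'$.*

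*Proof.* One climber can wait while the other crosses a constant stretch. So we may contract these stretches and assume that all steps are $\pm1$ and that the span is positive.

Form a graph on the pairs $(x,y)$ of equal level, joining two pairs if both coordinates differ by one. Let $u_x$ and $v_x$ count the higher and the lower neighbors of $x$ within its leg. The degree of $(x,y)$ is $u_xu_y+v_xv_y$. If neither point is an endpoint, then $u_x+v_x=u_y+v_y=2$, so the degree is even. Otherwise the level is extreme, and the degree is the product of the numbers of neighbors of $x$ and $y$. This is odd exactly when both are endpoints. Thus $(p,p')$ and $(q,q')$ are the only vertices of odd degree, and they lie in one component. ∎

When $\gamma=\gamma'$, the pair $(s,s')$ is a route of $\gamma$. We call it a *climb* from $(p,p')$ to $(q,q')$.

**Lemma 5.** *Suppose that any two points of equal level in a walk $\gamma$ are at distance at most $N$. Then $|x-y|<(N+1)(|\gamma(x)-\gamma(y)|+1)$ for all $x,y$.*

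*Proof.* Let $x\le y$, and use induction on $\delta=|\gamma(x)-\gamma(y)|$. The case $\delta=0$ is the hypothesis. Otherwise let $x'$ be the last point of $[x,y]$ at level $\gamma(x)$. Then $x'+1-x\le N+1$ and $|\gamma(x'+1)-\gamma(y)|=\delta-1$. ∎

## Appendix B. Proof of Lemma 2

Consider the routes of $f$ that start on the diagonal and keep their first coordinate at most $a$. Let $\mathrm{top}(a)$ be the largest second coordinate on any of them. Then $a\le\mathrm{top}(a)\le a+d$. We claim that $b=\mathrm{top}(a)$ satisfies $\mathrm{top}(b)=b$.

Suppose not. Take a route $(\alpha,\beta)$ from the diagonal with $\alpha\le a$ that ends with $\beta=b$. Take also a route $(\alpha',\beta')$ from the diagonal with $\alpha'\le b$ on which $\beta'$ reaches $b+1$. Prepend diagonal steps so that both start at $(0,0)$. Extend the second route by retracing it to $(0,0)$ and then following the diagonal to $(b,b)$.

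Now $\beta$ and $\alpha'$ both run from $0$ to $b$ within $[0,b]$, so their domains are legs. Lemma 4 gives $s,s'$ with $\beta\circ s=\alpha'\circ s'$. Then $(\alpha\circ s,\beta'\circ s')$ is a route of $f$ from $(0,0)$, because
$$f\circ\alpha\circ s=f\circ\beta\circ s=f\circ\alpha'\circ s'=f\circ\beta'\circ s'.$$
Its first coordinate is at most $a$. Its second reaches $b+1$, since $s'$ is onto. This contradicts $\mathrm{top}(a)=b$ and proves the claim.

Now take a shortest route from the diagonal to a given point. It starts at some $(m,m)$ and never meets the diagonal again. Let $b=\mathrm{top}(m)\le m+d$, and suppose the route leaves $[0,b]^2$. By the claim and by symmetry, both coordinates must exceed $b$ at the first exit. The route is then at the diagonal point $(b+1,b+1)$, which is impossible.

The lower bound $m-d$ follows from the same argument with the order of heights reversed. The role of $(0,0)$ is then played by a diagonal point above both routes being composed. Finally, a shortest route repeats no point, which bounds its length. ∎

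## Appendix C. Proof of Lemma 3

For (iii)⇒(i), take a tape of length $n$. The set $K_0$ has a point with $y-x\ge b_0-a_0$, and $K_n$ has a point with $y-x\le b_n-a_n\le b_0-a_0-2n$. So $d(f)\ge n$.

Lemma 6 below gives (i)⇒(ii). Lemma 7 gives (ii)⇒(iii), because if $f=g\circ\gamma$ on an interval, then every route of $\gamma$ is a route of $f$.

**Lemma 6.** *If all folds of $f$ have length at most $N$, then $d(f)<(N+1)(N^2+1)$.*

*Proof.* Let $(x,y)\in C_f$, and choose $H$ such that some route from the diagonal to $(x,y)$ lies in $[0,H]^2$. Write $f=g\circ\gamma$ on $[0,H]$, where $\gamma$ is a walk into an interval $J$, $g$ is a function on $J$, and $J$ is as small as possible. Then $\gamma$ is onto. It maps routes of $f$ in $[0,H]^2$ to routes of $g$, so $(\gamma(x),\gamma(y))\in C_g$.

Call $c$ a *center of radius $s$* if $[c-s,c+s]\subseteq J$ and $g(c-j)=g(c+j)$ for $0\le j\le s$. We record three properties of $g$. The first two are the contractions of [2, 14].

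(P1) *Adjacent values of $g$ differ.* Otherwise merging the two positions would shorten $J$.

(P2) *For $s\ge1$, the points $c$ and $c+s$ are not both centers of radius $s$.* Otherwise $g$ factors through the walk that sends $i$ to $i$ for $i\le c$, to $2c-i$ for $c\le i\le c+s$, and to $i-2s$ for $i\ge c+s$. Composing this walk with $\gamma$ would shorten $J$.

(P3) *If $c$ is a center of radius $s$, then $2s\le N$.* Take a shortest interval $[p,q]$ whose endpoints have levels $c-s$ and $c+s$, in either order. On it $\gamma$ stays in $[c-s,c+s]$, so $f$ factors through the walk $|\gamma-c|$. This walk has equal end values. Thus $[p,q]$ is a fold, and $2s\le q-p\le N$.

Suppose $\gamma(x)\ne\gamma(y)$, and take a shortest route of $g$ from the diagonal to $(\gamma(x),\gamma(y))$. By (P1), every step moves both coordinates. Split the route into maximal straight segments, of lengths $s_1,\dots,s_k$. Consecutive segments are perpendicular, since a shortest route does not backtrack. The first segment leaves a point $(c,c)$ perpendicularly to the diagonal, so $c$ is a center of radius $s_1$. Prepend a segment of length $s_0=s_1$ from $(c-s_1,c-s_1)$ to $(c,c)$.

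We claim that $s_1>s_2>\dots>s_k$. Otherwise let $i\ge1$ be least with $s_i\le s_{i+1}$, and put $s=s_i$. Then also $s_{i-1}\ge s$. Consider segment $i$ together with the $s$ steps before it and the $s$ steps after it. Let $P=(a,b)$ be the start of this part of the route. After exchanging coordinates if necessary, its three directions are $u=(\varepsilon,\eta)$, then $v=(\varepsilon,-\eta)$, then $u$ or $-u$, where $\varepsilon,\eta\in\{\pm1\}$.

Put $\alpha_j=g(a+j\varepsilon)$ and $\beta_j=g(b+j\eta)$. For $0\le j\le s$, the first two pieces give
$$\alpha_j=\beta_j=\alpha_{2s-j}.$$

- If the third direction is $u$, then also $\alpha_{2s+j}=\beta_j$. Both $a+s\varepsilon$ and $a+2s\varepsilon$ are then centers of radius $s$, contradicting (P2).
- If the third direction is $-u$, then $\alpha_{2s-j}=\beta_{-j}$, and hence $\alpha_j=\beta_{-j}$. The points $P+jv$ then form a route of $s$ steps to the end of the third piece. For $i\ge2$ this replaces $3s$ steps. For $i=1$ the point $P$ is on the diagonal, and it replaces $2s$ steps. Either way the route was not shortest.

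This proves the claim. The route therefore has at most $s_1(s_1+1)/2$ steps. With (P3) we get $|\gamma(x)-\gamma(y)|\le s_1(s_1+1)\le N^2$. This bound also holds if $\gamma(x)=\gamma(y)$. Any two points of equal level in $\gamma$ bound a fold, so Lemma 5 gives $|x-y|<(N+1)(N^2+1)$. ∎

**Lemma 7.** *For every $n\ge1$ there is an $N$ such that every walk $\gamma$ on $[p,q]$ with $\gamma(p)=\gamma(q)$ and $q-p\ge N$ has a tape of length $n$.*

*Proof.* We show that each of three shapes gives a tape, and then that one of them must occur. We identify a route with its set of points.

**Shape 1: an oscillation.** Suppose $z_0<\dots<z_{2n+2}$, each $[z_i,z_{i+1}]$ is a leg, and $\gamma(z_{i+2})=\gamma(z_i)$. For $0\le i\le n$, let $K_i$ be a climb from $(z_i,z_{2n+2-i})$ to $(z_{i+1},z_{2n+1-i})$. Its least coordinates are $z_i$ and $z_{2n+1-i}$. Consecutive sets intersect, and $K_n$ meets the diagonal. So these sets form a tape.

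**Shape 2: a spiral.** Suppose $y_0>\dots>y_{2n+2}$, each $[y_{i+1},y_i]$ is a leg, and $\gamma(y_{i+2})$ lies strictly between $\gamma(y_i)$ and $\gamma(y_{i+1})$. Put $x_0=y_0$ and $x_1=y_1$. Let $x_{i+2}$ be the first point at level $\gamma(y_{i+2})$ on the way from $x_{i+1}$ to $x_i$. By induction each $\langle x_i,x_{i+1}\rangle$ is a leg, and
$$x_1<x_3<x_5<\dots<x_4<x_2<x_0.$$
Let $M_i$ be a climb from $(x_i,y_i)$ to $(x_{i+1},y_{i+1})$, and put $K_j=M_{2j}\cup M_{2j+1}$ for $0\le j\le n$. The least coordinates of $K_j$ are $x_{2j+1}$ and $y_{2j+2}$. Consecutive sets intersect, and $K_0$ meets the diagonal. So these sets form a tape.

**Shape 3: a nearly monotone leg with a twin.** Two legs $[x,y]$ and $[y,z]$ with $\gamma(x)=\gamma(z)$ are *twins* of each other. The *setback* of an ascending leg is the maximum of $\gamma(x)-\gamma(x')$ over $x\le x'$ in it. For a descending leg it is the maximum of $\gamma(x')-\gamma(x)$.

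Suppose a leg $X$ has setback $r$, span at least $(n+2)(r+1)$, and a twin $Y$. After negating and shifting $\gamma$ if necessary, $X$ descends to level $0$ at its right end $x_0$, and $Y$ ascends from level $0$ at its left end $y_0$. A climb along the twins contains both $(x_0,y_0)$ and a diagonal point, so $(x_0,y_0)\in C_\gamma$.

Put $\ell_i=i(r+1)$. For $1\le i\le n+2$ define:

- $x_i$, the rightmost point of $X$ at level $\ell_i$;
- $y_i$, the leftmost point of $Y$ at level $\ell_i$;
- $y_i'$, the last point of $Y$ before $y_i$ at level $\ell_{i-1}$.

Then $[x_i,x_0]$, $[y_0,y_i]$ and $[y_i',y_i]$ are legs. The $x_i$ strictly decrease, and $y_i'<y_i\le y_{i+1}'$.

Fix $1\le i\le n+1$. Follow a climb from $(x_{i+1},y_{i+1})$ to $(x_0,y_0)$, and stop when the second coordinate first equals $y_i'$, say at $(x,y_i')$. Let $(\tilde x,y_i)$ be the last earlier point with second coordinate $y_i$. Between these two points the second coordinate stays in $[y_i',y_i]$. Hence all levels on $\langle\tilde x,x\rangle$ lie in $[\ell_{i-1},\ell_i]$.

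Since $\gamma(\tilde x)=\ell_i$, we have $\tilde x\le x_i$. Since $\gamma(x_i)-\gamma(x)=r+1$ exceeds the setback of $X$, we have $x_i<x$. Thus $[x_i,x]$ is a leg, and there is a climb from $(x,y_i')$ to $(x_i,y_i)$.

Let $K_i$ be the union of this climb and the stopped one. It is a connected subset of $C_\gamma$ containing $(x_i,y_i)$ and $(x_{i+1},y_{i+1})$. Its least coordinates are $x_{i+1}$ and $y_i'$. So $K_{n+1},\dots,K_1$ is a tape.

**One of the shapes occurs.** Put $\mu=2n+3$, $k=(n+2)^{2n+2}$ and $N=\mu^{2k}$.

*Case 1: the span of $\gamma$ is less than $2k$.* We show by induction on $j$ that an interval with at least $\mu^{j+1}$ points and span at most $j$ contains Shape 1. For $j=0$, take any $\mu$ points. For $j>0$, split the interval into $\mu$ consecutive blocks of at least $\mu^j$ points each. If some block has span less than $j$, apply the induction hypothesis to it. Otherwise every block attains both extreme levels of the interval. Choose a highest and a lowest point alternately from successive blocks. Taking $j=2k-1$ settles this case.

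*Case 2: the span of $\gamma$ is at least $2k$.* Call a leg *strict* if its span is positive and its extreme levels occur only at its endpoints. After negating $\gamma$ if necessary, its maximum exceeds $\gamma(p)=\gamma(q)$ by at least $k$. Let $z$ be the last point of maximum level. The nearest points at level $\gamma(z)-k$ on either side of $z$ determine twin legs. The right one, $I_0$, is strict and has span $k_0=k$.

Given a strict leg $I_i=[p_i,q_i]$ of span $k_i$, let $k_{i+1}$ be its setback. If $k_{i+1}>0$, we define $I_{i+1}$ as follows. Say $I_i$ ascends, the other case being symmetric. Choose $p_{i+1}<q_{i+1}$ in $I_i$, as close together as possible, with $\gamma(p_{i+1})-\gamma(q_{i+1})=k_{i+1}$. Then $I_{i+1}=[p_{i+1},q_{i+1}]$ is a strict descending leg. Since $I_i$ is strict,
$$\gamma(p_i)<\gamma(q_{i+1})<\gamma(p_{i+1})<\gamma(q_i).\tag{3}$$
By maximality of the setback, no point of $[q_{i+1},q_i]$ has a lower level than $q_{i+1}$. So $[q_{i+1},q_i]$ is an ascending leg. Its initial part, up to the first point at level $\gamma(p_{i+1})$, is a twin of $I_{i+1}$.

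If $k_i\ge(n+2)(k_{i+1}+1)$ for some $i$, then $I_i$ and its twin form Shape 3. Otherwise $k_i+1\le(n+2)(k_{i+1}+1)$ at every stage. By induction $k_i+1>(n+2)^{2n+2-i}$, so $I_0,\dots,I_{2n+2}$ are all defined. Their right ends satisfy $q_0>\dots>q_{2n+2}$, and each $[q_{i+1},q_i]$ is a leg. By (3) and its mirror image, $\gamma(q_{i+2})$ lies strictly between the end levels of $I_{i+1}$, and hence strictly between $\gamma(q_{i+1})$ and $\gamma(q_i)$. These points form Shape 2. ∎

## Appendix D. Proof of Corollary 1

**Part 1.** For $f(m)=\lfloor m/B\rfloor$, the set $C_f$ consists of the pairs on the same page. The drift is $B-1$ and the profile has period $B$. In one step the page number changes by $-1$, $0$ or $1$, and these changes are distinct modulo $S\ge3$. So the cache-set view determines the page view, and the two observers have the same set $C_f$.

For the Hamming weight, $f(m+1)-f(m)=1-\nu$, where $2^\nu$ is the largest power of two dividing $m+1$. The view therefore falls by at least $2$ exactly when $\lfloor m/8\rfloor$ increases, and rises by at least $2$ exactly when $\lfloor m/8\rfloor$ decreases. So the coordinates of any point of $C_f$ lie in the same block of eight heights. Within a block the weights are $0,1,1,2,1,2,2,3$, up to an additive constant. Up to symmetry, all pairs of distinct positions with equal weight are reached by the routes
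$$(1,1),(1,2);\qquad(3,3),(2,4),(1,4);\qquad(4,4),(3,5),(3,6);\qquad(5,5),(5,6).$$
So the drift is $3$ and the profile has period $8$.

An observer with at most two values becomes a walk when its values are renamed $0$ and $1$. Some value occurs infinitely often, so there are arbitrarily long folds. The last two observers in the table have arbitrarily long constant stretches, which are folds. Lemma 3 and Theorem 4 apply to these three rows.

**Part 2.** Let $e_0,e_1,\dots$ be a computable enumeration of an undecidable set. Split $\mathbb N$ into consecutive blocks: one of size two, then $e_0$ singletons, one of size two, then $e_1$ singletons, and so on. Let $f(m)$ be the index of the block containing $m$. The drift is $1$, and $w_f(m)=\{0\}$ exactly at the singletons. A number $e$ is enumerated if and only if exactly $e$ singletons separate some two successive blocks of size two. This is a first-order property of $w_f$, so Theorem 3 gives undecidability.

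**Part 3.** If $d=d(f)$ is finite, then by Lemma 2 the letter $w_f(m)$ is determined by the values of $f$ on $[m-2d,m+2d]$. So the profile is ultimately periodic, and Theorem 2(2) together with [3] gives decidability. Otherwise Theorem 4 gives undecidability.

For the test, we first discard $u$. Folds of $v^\omega$ are shifted folds of $f$. Conversely, suppose the folds of $v^\omega$ have length at most $N$. Let $[p,q]$ be a fold of $f$ with walk $\gamma$ and with $p<|u|\le q$. The levels of $|u|$ and $q$ differ by at most $|u|$, since $\gamma(q)=\gamma(p)$. Lemma 5 on $[|u|,q]$ then gives $q-|u|<(N+1)(|u|+1)$. So the folds of $f$ are bounded too. By Lemma 3, $f$ has finite drift if and only if $v^\omega$ does.

Let $k=|v|$. Form the finite graph on the pairs $(x,y)\in(\mathbb Z/k\mathbb Z)^2$ with $v(x)=v(y)$. It has one edge, of weight $\eta-\varepsilon$, for each move $(\varepsilon,\eta)\in\{-1,0,1\}^2$ between such pairs. Every edge has a reverse edge of opposite weight.

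Suppose the component of $(0,0)$ has a closed path of nonzero weight. Go from $(0,0)$ to this path, repeat it any number of times, and lift the result to $\mathbb Z^2$ from the point $(jk,jk)$. For large $j$ the lift stays in $\mathbb N^2$ and is a route of $v^\omega$. So the drift is infinite.

If there is no such closed path, the weight of a path from $(0,0)$ depends only on its endpoint, and the drift is at most $2k^2$. To distinguish the two cases in polynomial time, assign potentials along a spanning tree of the component and check them on the remaining edges. ∎
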